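# Instance-Optimal Active Excitation without a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast input design can identify a stable linear system when the disturbance is an arbitrary exogenous sequence with bounded second moment. For every controllable system of dimension $n$ and small accuracy $\varepsilon$, we prove that all adaptive algorithms need order $\varepsilon^{-2}(n/J_2+\log(1/\delta)/J_1)$ samples. Here $J_2$ and $J_1$ are the values of an $L^2$ and an $L^1$ design problem for the frequency response. One algorithm, run on a single trajectory, attains this bound up to a universal constant once $\log(1/\delta)$ exceeds a power of $\log n$, and up to a factor $O(\log 2n)$ in general. For every quadratic loss, we also determine the exact asymptotic minimax constant.

## I. Introduction

Input design asks how to excite a dynamical system so that its parameters can be estimated as quickly as possible. The basic model is

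$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is unknown, $B\in\mathbb R^{n\times m}$ is known, and the input $u_t$ has power at most $\bar u$. The states are observed and the disturbance $w_t$ is not.

The classical theory optimizes the input spectrum for a given stochastic noise model [2], [3]. For white noise, later work obtained sample complexity bounds under passive excitation [4], [5] and under active excitation [6]–[8].

Most recently, Ito and Proutiere [1] treated centered inputs, that is, inputs with zero conditional mean. They showed that accuracy $\varepsilon$ and confidence $1-\delta$ take about

$$\frac{n+\log(1/\delta)}{\varepsilon^2\max_{U\succeq0,\ \operatorname{tr}U\le\bar u}\lambda_{\min}\big(\Gamma_\infty(A)+\Xi_\infty(A,U)\big)} \tag{2}$$

samples, where $\Gamma_\infty(A)=\sum_{s\ge0}A^s(A^s)^\top$ and $\Xi_\infty(A,U)=\sum_{s\ge0}A^sBUB^\top(A^s)^\top$. Their bounds differ by a factor $1+\|B\|^2\bar u$, and their algorithm resets the state.

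These sample complexity guarantees depend on the noise being white. Least squares is inconsistent under colored noise, and an input concentrated at a few frequencies is exposed to a disturbance at those frequencies. This raises the question of what the optimal experiment is when the noise model cannot be trusted.

In this work, we assume only that the disturbance is exogenous and satisfies $\frac1T\sum_{t<T}w_tw_t^\top\preceq I$. We allow all adaptive inputs and use no resets. Our first result (Theorems 4 and 7) is that, as $\varepsilon\to0$, the optimal sample complexity has order

$$\frac1{\varepsilon^2}\left(\frac n{J_2}+\frac{\log(1/\delta)}{J_1}\right). \tag{3}$$

The two bounds agree up to a universal constant if $\log(1/\delta)\ge\log^8(2n)$, and up to $O(\log 2n)$ for every $\delta\le1/4$. In contrast to (2), dimension and confidence are governed by different system constants, whose ratio can be of order $n$.

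Our second result (Theorems 5 and 8) is the exact local minimax constant for every quadratic loss, which covers the task-dependent losses of [7]. For a single input, the minimax squared Frobenius error is asymptotically $n\operatorname{tr}\Xi_\infty(A,\bar u)^{-1}/T$. Thus the input Gramian in (2), derived in [1] for restricted inputs and white noise, gives the exact limit for unrestricted inputs and arbitrary disturbances. Centered inputs themselves can miss this limit by an unbounded factor (Corollary 9).

*Related work:* It is known that random inputs permit estimation under arbitrary noise [9]. For linear systems, white inputs give errors of order $T^{-1/2}$, up to logarithms [10], [11], and our initial phase follows [11]. These works do not optimize the input. Set-membership design [12], [13] handles bounded disturbances by controlling the set of models consistent with the data, which need not shrink to a point. Robust design in the sense of [14] takes the worst case over system parameters. Least favorable noise spectra are classical in robust signal processing [15], and a worst-frequency criterion appears in recent work on switchback experiments [16]. We know of no earlier matching instance-specific bounds over adaptive inputs in our setting. Technical ideas from other work are credited where they are used.

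*Notation:* The norms $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral (or Euclidean) and Frobenius norms. The symbol $^*$ denotes the adjoint, $\operatorname{Re}$ acts entrywise, and $e_i$ are the coordinate vectors. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)\,d\omega$. A *spectrum* is an integrable Hermitian matrix function $\Phi(\omega)\succeq0$ on the circle with $\Phi(-\omega)=\overline{\Phi(\omega)}$. We set $G_{A'}(\omega)=(e^{\mathrm i\omega}I-A')^{-1}B$ and $G=G_A$. Vectors named $v$ are real.

## II. Lower Bounds under Arbitrary Disturbances

In this section, we define the problem and state lower bounds for the two error criteria.

### A. Problem Setting

Throughout, $A$ is stable, $(A,B)$ is controllable, and $\bar u>0$. The disturbance is an unknown deterministic sequence in

$$\mathcal W_T=\Big\{(w_t)_{t<T}:\ \sum_{t<T}w_tw_t^\top\preceq TI\Big\}.$$

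By conditioning, this covers random elements of $\mathcal W_T$ that are independent of the algorithm's randomization.

Controllability and exogeneity are both needed. If $v^\top A^kB=0$ for all $k$, then $A$ and $A+av^\top$ produce the same data when $w=0$. If the disturbance could react to the state, $w_t=\Delta x_t$ would make $A$ look like $A+\Delta$.

An algorithm with horizon $T$ draws each $u_t$, $t<T$, from a law that may depend on $x_0,\dots,x_t,u_0,\dots,u_{t-1}$. It then returns an estimate $\widehat A$.

**Assumption 1 (Power constraint).** For every system matrix and every disturbance sequence, $\mathbb E\sum_{t<T}\|u_t\|^2\le\bar uT$. ◇

The next definition adapts the notion of local stability in [5], [1].

**Definition 2 (Robust algorithm).** An algorithm satisfying Assumption 1 is *$(\varepsilon,\delta)$-robust at $A$* if

$$\mathbb P_{A',w}\big(\|\widehat A-A'\|\le\varepsilon\big)\ge1-\delta$$

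whenever $\|A'-A\|\le6\sqrt2\,\varepsilon$ and $w\in\mathcal W_T$. The sample complexity $\tau(\varepsilon,\delta)$ is the least horizon of such an algorithm. ◇

A robust algorithm with horizon $T$ yields one with any horizon $T'>T$. Multiply its inputs by $\sqrt{T'/T}$, divide the observed states by the same factor, and idle after time $T$.

### B. Lower Bounds

Let $\mathcal P$ be the set of $m\times m$ spectra with $\langle\operatorname{tr}\Phi\rangle\le\bar u$. Let $\mathcal U\subset\mathcal P$ consist of the spectra with $\operatorname{tr}U(\omega)\le\bar u$ at every frequency. Put $\Xi(U)=\langle GUG^*\rangle$, which equals $\Xi_\infty(A,U)$ for constant $U$. The constants in (3) are

$$J_2=\max_{U\in\mathcal U}\ \min_{\|v\|=1}\big\langle\|U^{1/2}G^*v\|^2\big\rangle=\max_{U\in\mathcal U}\lambda_{\min}(\Xi(U)),$$

$$J_1=\sup_{\Phi\in\mathcal P}\ \min_{\|v\|=1}\big\langle\|\Phi^{1/2}G^*v\|\big\rangle^2 .$$

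Let $J_c$ be the maximum of $\lambda_{\min}(\Xi_\infty(A,U))$ over constant $U\in\mathcal U$. This is the constant in (2) without $\Gamma_\infty(A)$. The following comparison is proved in Appendix A.

**Proposition 3.** We have $J_c\le J_2\le mJ_c$ and $J_2/n\le J_1\le J_2$. ◇

**Theorem 4 (Sample complexity lower bound).** For every $\delta\in(0,1/4]$,

$$\liminf_{\varepsilon\to0}\ \varepsilon^2\tau(\varepsilon,\delta)\ge\frac1{7000}\left(\frac n{J_2}+\frac{\log(1/\delta)}{J_1}\right).\qquad\diamondsuit$$

The proof is in Appendices B and C. The difficulty lies in the second term. For any fixed input spectrum, a suitable disturbance spectrum hides one direction $v$. An adaptive algorithm, however, can learn that spectrum and move its power elsewhere. We show that $n$ pairs of directions and spectra suffice against all inputs at once, and we place one pair in each row of (1).

Next, consider a quadratic loss $\mathcal L(E)=\sum_k\operatorname{tr}(Z_k^\top E)^2$, given by finitely many real matrices $Z_k$. The local risk of an algorithm is

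$$\mathcal R_T(r)=\sup_{\|A'-A\|\le r/\sqrt T}\ \sup_{w\in\mathcal W_T}\ T\,\mathbb E_{A',w}\,\mathcal L(\widehat A-A').$$

Let $\mathcal Q$ be the set of continuous positive definite $n\times n$ spectra with $\langle\Psi\rangle\preceq I$. With $D$ and $D_k$ denoting real $n\times n$ matrices, define

$$\mathcal I_{\Phi,\Psi}(D)=\big\langle\operatorname{tr}(\Psi^{-1}DG\Phi G^*D^\top)\big\rangle,$$

$$F(\Phi,\Psi)=\sup_{(D_k)}\sum_k\Big(2\operatorname{tr}(Z_k^\top D_k)-\mathcal I_{\Phi,\Psi}(D_k)\Big),\qquad R(\mathcal L)=\sup_{\Psi\in\mathcal Q}\inf_{\Phi\in\mathcal P}F(\Phi,\Psi).$$

The function $F$ is convex in $\Phi$. In $\Psi$, it is nondecreasing, homogeneous of degree one, and concave, because $\mathcal I$ is jointly convex in $(D,\Psi)$.

**Theorem 5 (Lower bound for quadratic losses).** With the infimum taken over all algorithms satisfying Assumption 1,

$$\lim_{r\to\infty}\liminf_{T\to\infty}\ \inf\mathcal R_T(r)\ge R(\mathcal L).\qquad\diamondsuit$$

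The proof is in Appendix D. For the Frobenius loss, Appendix A solves the game.

**Proposition 6.** We have $R(\|\cdot\|_{\rm F}^2)=n\min_{U\in\mathcal U}\operatorname{tr}\Xi(U)^{-1}$. If $m=1$, this equals $n\operatorname{tr}\Xi_\infty(A,\bar u)^{-1}$, and an optimal input spectrum is proportional to $\|\Xi_\infty(A,\bar u)^{-1}G(\omega)\|^2$. ◇

## III. Analysis of Weighted Least Squares with Active Excitation

The algorithm runs an initial phase of length $t_0$, followed by $M$ blocks of length $N$. Any remaining steps receive zero input. We take

$$t_0=\lceil T^{0.9}\rceil,\quad K=\lceil\log T\rceil,\quad N=2K,\quad M=\lfloor(T-t_0)/N\rfloor,\quad\eta=T^{-0.9}.$$

Let $\omega_j=\pi(2j-1)/N$ for $1\le j\le K$, and write $\langle f\rangle_K=\frac1K\sum_jf_j$. For a real signal $f$ on block $b$, which starts at time $t_b$, set

$$f_{bj}=N^{-1/2}\sum_{k<N}f_{t_b+k}\,e^{-\mathrm i\omega_jk}.$$

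These coefficients can be prescribed freely, and

$$f_{t_b+k}=\frac2{\sqrt N}\operatorname{Re}\sum_jf_{bj}e^{\mathrm i\omega_jk},\qquad\frac1N\sum_{k<N}f_{t_b+k}f_{t_b+k}^\top=\operatorname{Re}\langle f_bf_b^*\rangle_K. \tag{4}$$

The frequency response within a block is $G_j(A')=\sum_{k=1}^{N-1}(1-k/N)(A')^{k-1}Be^{-\mathrm i\omega_jk}$. Let $\operatorname{clip}$ denote the projection of a block, viewed as a vector in $\mathbb R^{nN}$, onto the centered ball of radius $T^{0.4}$.

---

**Algorithm 1** (inputs: $T$, $B$, $\bar u$)

1. For $t<t_0$, apply independent $u_t\sim\mathcal N(0,\frac{\bar u}mI)$. Compute
$$P_k=\frac m{\bar u(t_0-n)}\sum_{t<t_0-n}x_{t+k+1}u_t^\top,\qquad\bar A=[P_1\cdots P_n][P_0\cdots P_{n-1}]^\dagger,\qquad H_j=G_j(\bar A).$$
2. Choose $U_j\succeq0$ with $\operatorname{tr}U_j\le\bar u$ to maximize $\bar J_2=\lambda_{\min}(\bar\Xi)$, where $\bar\Xi=\operatorname{Re}\langle HUH^*\rangle_K$. Set $\ell_j=\frac1n\operatorname{tr}(\bar\Xi^{\dagger}H_jU_jH_j^*)$.
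3. Choose $V_j\succeq0$ with $\langle\operatorname{tr}V\rangle_K\le\bar u$ to maximize $\bar J_1=\min_{\|v\|=1}\langle\|V^{1/2}H^*v\|\rangle_K^2$.
4. Set $p_{1j}=1$. For $b=1,\dots,M$:
   - Apply the input with coefficients $u_{bj}=\Phi_{bj}^{1/2}\xi_{bj}$, where the $\xi_{bj}$ are independent circular complex Gaussian vectors with covariance $I$, and
$$\Phi_{bj}=\tfrac15\big((1+p_{bj}+\ell_j)U_j+V_j+\tfrac{\bar u}mI\big). \tag{5}$$
   - Let $y$ be the clipped block of residuals $x_{t+1}-\bar Ax_t-Bu_t$, and update
$$p_{b+1,j}=\big(1-\eta\langle\|y_b\|^2\rangle_K\big)p_{bj}+\eta\|y_{bj}\|^2. \tag{6}$$
5. Form the matrices $S_j$ and the linear operators $\mathcal C_j$ on $\mathbb C^{n\times m}$ given by
$$S_j=\frac1M\sum_by_{bj}u_{bj}^*\Phi_{bj}^{-1},\qquad\mathcal C_j(L)=\frac1M\sum_b\big(y_{bj}y_{bj}^*+\tfrac1KI\big)L\Phi_{bj}^{-1}.$$
6. Return the following estimate, or $0$ if its norm exceeds $\log T$:
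$$\widehat A=\bar A+\operatorname*{arg\,min}_{D\in\mathbb R^{n\times n}}\sum_j\operatorname{tr}\big((S_j-DH_j)^*\,\mathcal C_j^{-1}(S_j-DH_j)\big).$$

---

*Estimation algorithm:* The component $V_j$ of (5) controls the confidence term in (3). The components $\ell_jU_j$ and $p_{bj}U_j$ control the rows and the columns of the error, respectively. Update (6) moves input power toward the frequencies where the disturbance is strong, in the spirit of online variance reduction [17]. Step 6 is a two-step generalized method of moments estimator [18], with the input as instrument.

Update (6) preserves $p_{bj}\ge0$ and $\langle p_b\rangle_K=1$, and we have $\langle\ell\rangle_K\le1$. Hence $\langle\operatorname{tr}\Phi_b\rangle_K\le\bar u$. By (4), $\mathbb E\|u_t\|^2\le\bar u$ at every step, for every system and disturbance.

**Theorem 7 (Sample complexity upper bound).** There is a universal constant $C$ such that, for every $\delta\in(0,1/4]$ and all sufficiently small $\varepsilon$, Algorithm 1 is $(\varepsilon,\delta)$-robust at $A$ whenever

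$$T\ge\frac C{\varepsilon^2}\left(\frac n{J_2}+\frac{\log(1/\delta)}{J_1}+\min\left\{\frac{n\log(2n)}{J_2},\ \frac{\log^8(2n)}{J_1}\right\}\right).\qquad\diamondsuit$$

The threshold for $\varepsilon$ depends on $(A,B,\bar u,\delta)$. The bound matches Theorem 4 up to a universal constant if $\log(1/\delta)\ge\log^8(2n)$ or if $J_2/J_1\le n/\log^8(2n)$.

Step 2 is a semidefinite program. Step 3 is a convex problem, but we do not know how to solve it in polynomial time. With $V_j=0$ instead, the proof gives the bound $Cn\log(2n/\delta)/(\varepsilon^2J_2)$.

For a quadratic loss, define $F_K$ like $F$, with $\langle\cdot\rangle_K$ and $H_j$ in place of $\langle\cdot\rangle$ and $G$. Replace (5) by $\Phi_{bj}=\Phi_j$, where $(\Phi_j)$ solves the finite-dimensional convex–concave game

$$\min_{\Phi_j\succeq\frac{\bar u}{mK}I,\ \langle\operatorname{tr}\Phi\rangle_K\le\bar u}\ \ \max_{\Psi_j\succeq0,\ \operatorname{Re}\langle\Psi\rangle_K\preceq I}F_K\big(\Phi,\Psi+\tfrac1KI\big). \tag{7}$$

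**Theorem 8 (Exact constant).** This version of Algorithm 1 satisfies $\limsup_{T\to\infty}\mathcal R_T(r)\le R(\mathcal L)$ for every $r$. Hence equality holds in Theorem 5. ◇

Our arguments also determine the cost of two common restrictions. An algorithm is *open-loop* if its inputs do not depend on the observed states. Their law may depend on the nominal matrix $A$.

**Corollary 9 (Restricted inputs).** Let $\delta\le1/4$. If only open-loop algorithms are allowed, the lower and upper limits of $\varepsilon^2\tau(\varepsilon,\delta)$ as $\varepsilon\to0$ are within universal factors of $(n+\log(1/\delta))/J_1$. If $m=1$ and only centered inputs are allowed, the same holds with $J_1$ replaced by $J_0=\bar u\min_{\|v\|=1}\langle|G^*v|\rangle^2$. ◇

Theorem 8 and Corollary 9 are proved in Appendix H.

### A. Proof Sketch of Theorem 7

Fix arbitrary sequences $A_T\to A$ and $w^{(T)}\in\mathcal W_T$ of true matrices and disturbances. Let $w^\circ$ be the disturbance clipped block by block. Define $p^\circ_{bj}$, $\Phi^\circ_{bj}$ and $\mathcal C^\circ_j$ as in the algorithm, with $w^\circ$ in place of $y$. These quantities are deterministic given the initial phase.

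Set $\Psi_{bj}=w^\circ_{bj}(w^\circ_{bj})^*+\frac1KI$. Clipping scales each block down, so (4) gives

$$\frac1M\sum_b\operatorname{Re}\langle\Psi_b\rangle_K\preceq\Big(\frac T{MN}+\frac1K\Big)I=(1+o(1))I. \tag{8}$$

The first ingredient shows that the input randomization alone makes the error nearly Gaussian. We write $\mathbb E_0$ for expectation given the initial phase.

**Proposition 10 (Gaussian approximation).** On an event of probability $1-O(T^{-2})$ determined by the initial phase, $\max_j\|H_j-G(\omega_j)\|=o(1)$, and there is a conditionally centered Gaussian matrix $X$ such that for all real $Z$,

$$\mathbb E_0\operatorname{tr}(Z^\top X)^2\le\min_{L:\ \operatorname{Re}\langle LH^*\rangle_K=Z}\ \frac1{MK}\sum_{b,j}\operatorname{tr}\big(\Psi_{bj}L_j(\Phi^\circ_{bj})^{-1}L_j^*\big). \tag{9}$$

With probability $1-O(T^{-2})$, we have $\|\widehat A-A_T-X/\sqrt{MN}\|\le T^{-3/4}$. The same holds if (5) is replaced by any $\Phi_j\succeq\frac{\bar u}{mK}I$ with $\langle\operatorname{tr}\Phi\rangle_K\le\bar u$ that is determined by the initial phase. ◇

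Two choices of $L$ in (9) give two bounds on the same matrix $X$. One shows that $a^\top Xv$ has variance $O(1/J_1)$ for unit vectors $a,v$. The other dominates the covariance of $X$ by that of a sum of rank-one matrices, with row and column variances $O(n/J_2)$. The second ingredient combines these bounds.

**Lemma 11.** Let $X$ be a real centered Gaussian $n\times n$ matrix with $\mathbb E(a^\top Xv)^2\le s^2$ for all real unit vectors $a,v$. Suppose that finitely many real vectors $a_i,b_i$ satisfy

$$\mathbb E\operatorname{tr}(Z^\top X)^2\le\sum_i(a_i^\top Zb_i)^2\quad\text{for all real }Z,$$

$$\sum_i\|b_i\|^2a_ia_i^\top\preceq\sigma^2I,\qquad\sum_i\|a_i\|^2b_ib_i^\top\preceq\sigma^2I.$$

Then $\mathbb E\|X\|\le C\min\{\sigma\sqrt{\log(2n)},\ \sigma+s\log^4(2n)\}$ for a universal $C$. ◇

Gaussian concentration then yields Theorem 7. Appendices E–G give the details.

## IV. Examples

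*Scalar system:* Let $A=a\in(0,1)$ and $B=1$. Then $J_1=J_2=\bar u/(1-a^2)$, and the minimax mean squared error is asymptotically $(1-a^2)/(\bar uT)$. The optimal input spectrum is proportional to $|G|^2$, the spectrum of an autoregression with the system's own pole. As $a\to1$, the information per step supplied by the input is as follows.

| Disturbance | Inputs | Information per step |
|---|---|---|
| white | all | $\bar u\Vert G\Vert_{L^\infty}^2=\bar u/(1-a)^2$ |
| arbitrary | all | $\bar u\Vert G\Vert_{L^2}^2=\bar u/(1-a^2)$ |
| arbitrary | centered | $\asymp\bar u\Vert G\Vert_{L^1}^2\asymp\bar u\log^2\frac1{1-a}$ |

Dropping the noise model therefore costs an unbounded factor, whatever the algorithm. Restricting to centered inputs costs a further unbounded factor.

*Delay line:* Let $A$ be the lower shift and $B=e_1$. Then $G=(e^{-\mathrm ik\omega})_{k\le n}$ and $J_2=\bar u$. We claim that $\bar u/n\le J_1\le6\bar u/n$, where the first inequality is Proposition 3.

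For the second, let $d=\lceil n/2\rceil$ and $c_k=(1-|k-d|/d)_+$, so that $\sum_kc_k^2\ge n/3$. For each $\theta$, the real or the imaginary part of $(c_ke^{\mathrm ik\theta})_{k\le n}$ is a vector $v_\theta$ with $\|v_\theta\|^2\ge n/6$. The function $|G^*v_\theta|$ is at most the average of two Fejér kernels of mean one, centered at $\pm\theta$. Hence the average of $\langle\sqrt\Phi\,|G^*v_\theta|\rangle$ over $\theta$ is at most $\langle\sqrt\Phi\rangle\le\sqrt{\bar u}$, which proves the claim.

For $\delta\le1/(4n)$, the optimal sample complexity thus has order $n\log(1/\delta)/(\bar u\varepsilon^2)$. Dimension and confidence multiply here, whereas they add in (2). Open-loop experiments need order $n(n+\log(1/\delta))/(\bar u\varepsilon^2)$ samples.

## V. Conclusion

We characterized optimal excitation for each stable controllable system when only the second moment of the disturbance is bounded. The sample complexity is governed by an $L^2$ and an $L^1$ design problem, and every quadratic loss has an exact minimax constant. The upper bounds use one trajectory without resets.

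Our results are asymptotic in the accuracy, and we have not made the burn-in time explicit. We do not know whether the exponent $8$ in Theorem 7 can be lowered to $1$, or whether the remaining gap at moderate confidence can be closed. An efficient approximation of the $L^1$ design is also open.

## Appendix A: Proofs of Propositions 3 and 6

The set $\{\Xi(U):U\in\mathcal U\}$ is convex and compact. For real $W\succeq0$, placing the power on a top eigenvector of $G^*WG$ at each frequency gives

$$\max_{U\in\mathcal U}\operatorname{tr}(W\Xi(U))=\bar u\langle\|W^{1/2}G\|^2\rangle. \tag{10}$$

*Proposition 3:* Clearly $J_c\le J_2$. Every $U\in\mathcal U$ satisfies $U\preceq m\cdot\frac{\bar u}mI$, so $J_2\le mJ_c$.

Any $\Phi\in\mathcal P$ can be written as $pU$ with $U\in\mathcal U$ and a scalar $p\ge0$ such that $\langle p\rangle\le1$. Cauchy–Schwarz then gives $J_1\le J_2$.

Finally, let $U$ attain $J_2$, and put $\Xi=\Xi(U)$ and $\ell=\frac1n\operatorname{tr}(\Xi^{-1}GUG^*)$. Then $\ell U\in\mathcal P$. Since $vv^\top\preceq(v^\top\Xi v)\Xi^{-1}$, we have $\|U^{1/2}G^*v\|^2\le n\ell\,v^\top\Xi v$. For unit $v$, this implies

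$$\langle\sqrt\ell\,\|U^{1/2}G^*v\|\rangle\ge\frac{\langle\|U^{1/2}G^*v\|^2\rangle}{\sqrt{n\,v^\top\Xi v}}\ge\sqrt{J_2/n}.\qquad\blacksquare$$

*Proposition 6:* The matrices defining the loss are $e_ie_k^\top$. Let $U$ minimize $\operatorname{tr}\Xi(U)^{-1}$, and put

$$Q=\Xi(U)^{-1},\qquad E=QGUG^*Q,\qquad p=\operatorname{tr}E/\operatorname{tr}Q,\qquad\Phi=pU\in\mathcal P.$$

Since $\operatorname{tr}(Z^\top D)=\langle\operatorname{tr}(DGUG^*QZ^\top)\rangle$, completing the square gives

$$2\operatorname{tr}(Z^\top D)-\mathcal I_{\Phi,\Psi}(D)\le\langle\operatorname{tr}(\Psi ZEZ^\top)/p\rangle,$$

with $0/0=0$. Summing over $Z=e_ie_k^\top$ yields $F(\Phi,\Psi)\le\langle\operatorname{tr}\Psi\rangle\operatorname{tr}Q\le n\operatorname{tr}Q$ for all $\Psi\in\mathcal Q$.

Conversely, first-order optimality of $U$ and (10) give $\bar u\langle\|QG\|^2\rangle\le\operatorname{tr}Q$. Take $\Psi=\|QG\|^2I/\langle\|QG\|^2\rangle$ and $D_{ik}=e_ie_k^\top Q$. Every $\Phi'\in\mathcal P$ then satisfies

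$$F(\Phi',\Psi)\ge2n\operatorname{tr}Q-n\bar u\langle\|QG\|^2\rangle\ge n\operatorname{tr}Q.$$

For $m=1$, the choice $U\equiv\bar u$ is optimal by monotonicity. ∎

## Appendix B: A Least Favorable Family of Disturbances

We choose the disturbance so that its effect on the state does not depend on the system matrix. Only the response to the input then carries information.

**Lemma 12.** Fix $\Psi\in\mathcal Q$, $\gamma>1$ and $r>0$. There are random exogenous disturbances $w^\Delta$, indexed by $\|\Delta\|\le r/\sqrt T$, with $\mathbb P(w^\Delta\notin\mathcal W_T)=o(1)$ and the following property. For an algorithm satisfying Assumption 1, let $\mathbb P_\Delta$ be the law of the data under $(A+\Delta,w^\Delta)$, and put

$$\Phi^\Delta=\tfrac1T\,\mathbb E_\Delta[\tilde u\tilde u^*],\qquad\tilde u(\omega)=\sum_{t<T}u_te^{-\mathrm i\omega t}.$$

Then $\Phi^\Delta\in\mathcal P$ and

$$\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_{\Delta'})\le\tfrac{\gamma T}2\,\mathcal I_{\Phi^\Delta,\Psi}(\Delta-\Delta')+o(1). \tag{11}$$

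The Fisher information at $\Delta$ in direction $D$ is at most $T\big(\gamma\mathcal I_{\Phi^\Delta,\Psi}(D)+o(1)\|D\|_{\rm F}^2\big)$. The $o(1)$ terms are uniform in $\Delta,\Delta',D$ and the algorithm. ◇

*Proof:* By trigonometric approximation and the matrix Fejér–Riesz theorem, there is a real causal finite impulse response filter $h$ with a stable causal inverse such that $\Psi^{-1}\prec h^*h\preceq\gamma\Psi^{-1}$ at all frequencies. All filters start from rest. For independent $z_t\sim\mathcal N(0,I)$, define

$$w^0=h^{-1}z,\qquad s_{t+1}=As_t+w^0_t,\quad s_0=0,\qquad w^\Delta_t=w^0_t-\Delta s_t.$$

By the law of large numbers, $\frac1T\sum_tw_t^0(w_t^0)^\top\to\langle(h^*h)^{-1}\rangle\prec I$. Also $\sum_t\|\Delta s_t\|^2\le\frac{r^2}T\sum_t\|s_t\|^2$ is bounded in probability. Hence $w^\Delta\in\mathcal W_T$ with probability $1-o(1)$.

We have $s_{t+1}=(A+\Delta)s_t+w^\Delta_t$. Therefore $x=s+G_{A+\Delta}u$, and the signal $y_t=x_{t+1}-Ax_t-Bu_t$ satisfies

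$$hy=z+\mu^\Delta,\qquad\mu^\Delta=h\Delta G_{A+\Delta}u.$$

Given the past and $u_t$, the variable $(hy)_t$ is an invertible affine function of $x_{t+1}$ that does not involve $\Delta$. Its conditional law is $\mathcal N(\mu^\Delta_t,I)$. The divergence in (11) thus equals $\frac12\mathbb E_\Delta\sum_{t<T}\|\mu_t^\Delta-\mu_t^{\Delta'}\|^2$, and the Fisher information equals $\mathbb E_\Delta\sum_{t<T}\|\partial_D\mu^\Delta_t\|^2$.

Uniformly in frequency,

$$\Delta G_{A+\Delta}-\Delta'G_{A+\Delta'}=(\Delta-\Delta')G+O(T^{-1}),\qquad\partial_D(\Delta G_{A+\Delta})=DG+O(\|D\|T^{-1/2}).$$

Parseval's identity and Assumption 1 now give $\Phi^\Delta\in\mathcal P$ and both bounds. ∎

## Appendix C: Proof of Theorem 4

The following lemma combines Maurey's empirical method with the little Grothendieck theorem.

**Lemma 13 ($n$ spectra suffice).** There are unit vectors $v_1,\dots,v_n$ and a spectrum $\Psi=\operatorname{diag}(\phi_1,\dots,\phi_n)\in\mathcal Q$ such that every $\Phi\in\mathcal P$ satisfies

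$$\min_i\ \mathcal I_{\Phi,\Psi}(e_iv_i^\top)=\min_i\big\langle v_i^\top G\Phi G^*v_i/\phi_i\big\rangle\le200J_1.\qquad\diamondsuit$$

*Proof:* Write $f_v=G^*v$ and $|f_v|_2=\langle\|f_v\|^2\rangle^{1/2}$, which is positive for $v\ne0$. The quantity $\langle\|\Phi^{1/2}f_v\|\rangle$ is concave in $\Phi$ and continuous in $v$. By the minimax theorem, some probability measure $\mu$ on the unit sphere satisfies

$$\int\langle\|\Phi^{1/2}f_v\|\rangle\,d\mu(v)\le\sqrt{J_1}\qquad\text{for all }\Phi\in\mathcal P. \tag{12}$$

*Step 1: two consequences of (12).* First take $\Phi=\frac{\bar u}nG^*\Xi(I)^{-1}G$. Since $\Xi(I)^{-1}\succeq vv^\top/|f_v|_2^2$, we have $\|\Phi^{1/2}f_v\|\ge\sqrt{\bar u/n}\,\|f_v\|^2/|f_v|_2$. Thus

$$\beta:=\int|f_v|_2\,d\mu\le\sqrt{nJ_1/\bar u}.$$

Next let $\rho(\omega)=\max_{\|a\|=1}\int|a^*f_v(\omega)|\,d\mu$, where $a\in\mathbb C^m$. Choose a measurable maximizer with $a(-\omega)=\overline{a(\omega)}$. Taking $\Phi=\bar u\rho^2aa^*/\langle\rho^2\rangle$ gives $\langle\rho^2\rangle\le J_1/\bar u$.

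*Step 2: sampling.* Draw $v_1,\dots,v_n$ independently from $|f_v|_2\,d\mu/\beta$. Put

$$\alpha_i=\frac\beta{n|f_{v_i}|_2},\qquad g_i=\alpha_if_{v_i},\qquad\hat\rho(\omega)=\max_{\|a\|=1}\sum_i|a^*g_i(\omega)|.$$

Then $\mathbb E\sum_i\alpha_i=1$ and $\sum_i\langle\|g_i\|^2\rangle=\beta^2/n$. Also $\mathbb E\sum_i|a^*g_i|\le\rho$ for every unit $a$.

Fix $\omega$ and note that $\hat\rho\le2\max_a\sum_i|\operatorname{Re}a^*g_i|$. We center this sum, symmetrize it, and remove the absolute values by the contraction principle [19, Theorem 4.12]. The last two operations each cost a factor $2$ in $L^2$. With independent random signs $\epsilon_i$, we obtain

$$(\mathbb E\hat\rho^2)^{1/2}\le2\rho+8\Big(\mathbb E\big\|\sum_i\epsilon_ig_i\big\|^2\Big)^{1/2}=2\rho+8\Big(\mathbb E\sum_i\|g_i\|^2\Big)^{1/2}.$$

Minkowski's inequality in $\omega$ and Step 1 give $\mathbb E\langle\hat\rho^2\rangle\le100J_1/\bar u$. Since $\mathbb E(\sum_i\alpha_i)^2\ge1$, some realization satisfies

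$$\langle\hat\rho^2\rangle\le100\,(J_1/\bar u)\Big(\sum_i\alpha_i\Big)^2. \tag{13}$$

*Step 3: factorization.* The complex little Grothendieck theorem [20, Section 5] states that, for any vectors $g_i$, there are $c_i\ge0$ with

$$(g_i^*g_k)_{i,k}\preceq\operatorname{diag}(c_i),\qquad\sum_ic_i\le\frac4\pi\max_{\|a\|=1}\Big(\sum_i|a^*g_i|\Big)^2.$$

Apply it at each frequency. After a small increase, the $c_i$ remain feasible in a neighborhood of that frequency. A partition of unity and averaging over $\pm\omega$ then give continuous, even, positive functions $c_i$ with

$$\sum_ig_ig_i^*/c_i\preceq I,\qquad\sum_i\langle c_i\rangle\le2\langle\hat\rho^2\rangle.$$

Set $\phi_i=c_i/\langle c_i\rangle$. For $\Phi\in\mathcal P$, the first inequality implies

$$\sum_i\frac{\alpha_i^2}{\langle c_i\rangle}\,\mathcal I_{\Phi,\Psi}(e_iv_i^\top)\le\bar u.$$

By Cauchy–Schwarz and (13), $\sum_i\alpha_i^2/\langle c_i\rangle\ge(\sum_i\alpha_i)^2/\sum_i\langle c_i\rangle\ge\bar u/(200J_1)$. ∎

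*Proof of Theorem 4:* Suppose that $\liminf\varepsilon^2\tau<\theta$. Along a sequence $\varepsilon\to0$, there are robust algorithms with horizon $T=\lfloor\theta/\varepsilon^2\rfloor$. We use Lemma 12 with $\gamma=2$. For $\|\Delta\|\le6\sqrt2\varepsilon$, the failure probability under $\mathbb P_\Delta$ is at most $\delta+o(1)$.

*Confidence term.* Take $\Psi$ from Lemma 13. Choose $i$ attaining the minimum there for $\Phi=\Phi^0$, and let $\Delta=3\varepsilon e_iv_i^\top$. The event $\{\|\widehat A-A\|\le\varepsilon\}$ has probability at least $1-\delta-o(1)$ under $\mathbb P_0$ and at most $\delta+o(1)$ under $\mathbb P_\Delta$. Data processing and (11) give

$$1800\,\theta J_1\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta. \tag{14}$$

*Dimension term.* By the minimax theorem and (10), there is a real $W\succeq0$ with $\operatorname{tr}W=1$ and $\bar u\langle\|W^{1/2}G\|^2\rangle=J_2$. Take $\Psi=\phi I$, where

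$$\phi=\frac12+\frac{\|W^{1/2}G\|^2}{2\langle\|W^{1/2}G\|^2\rangle}.$$

With $J=2J_2$, we have

$$\big\langle\operatorname{tr}(WG\Phi^\Delta G^*)/\phi\big\rangle\le J\qquad\text{for all }\Delta. \tag{15}$$

We show by Assouad's method that (15) implies $\theta>n/(800J)$. Write $W=\sum_k\lambda_ko_ko_k^\top$ with orthonormal $o_k$. For a uniformly random sign matrix $S$, put

$$\Delta=\frac{2\varepsilon}{\sqrt n}\sum_{i,k}S_{ik}e_io_k^\top,\qquad d=\frac1n\sum_{i,k}\lambda_k\mathbf 1\big\{\operatorname{sign}\big(e_i^\top(\widehat A-A)o_k\big)\ne S_{ik}\big\}.$$

Then $\|\widehat A-A-\Delta\|^2\ge\sum_k\lambda_k\|(\widehat A-A-\Delta)o_k\|^2\ge4\varepsilon^2d$. Success therefore implies $d\le1/4$.

We have $\|\Delta\|\le6\sqrt2\varepsilon$ when $\|S\|\le3\sqrt{2n}$, which always holds for $n\le18$. In general, Jensen's inequality compares $S$ with $\sqrt{\pi/2}$ times a standard Gaussian matrix, and gives $\mathbb Ee^{t\|S\|}\le e^{t\sqrt{2\pi n}+\pi t^2/4}$ for $t\ge0$. For $n>18$, the exceptional probability is thus at most $e^{-18}$. Consequently,

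$$\mathbb Ed\le\tfrac14+\tfrac34(\delta+e^{-18})+o(1)<0.44.$$

Now flip the entry $(i,k)$, chosen with probability $\lambda_k/n$. By (11) and (15), the average divergence between the two laws is at most $16\theta J/n+o(1)$. If $\theta\le n/(800J)$, Pinsker's and Jensen's inequalities bound the average total variation distance by $0.1+o(1)$. Then $\mathbb Ed\ge0.45-o(1)$, a contradiction.

Thus $\theta\ge n/(1600J_2)$. By (14), $\theta\ge\log(1/\delta)/(5400J_1)$. Together these prove the theorem. ∎

## Appendix D: Proof of Theorem 5

Fix $\Psi\in\mathcal Q$ and $\gamma>1$, and use Lemma 12. Give the entries of $\Delta$ independent squared-cosine densities on $|\Delta_{ik}|\le r/(n\sqrt T)$. Each density has Fisher information $\pi^2n^2T/r^2$.

Let $\widehat\Delta$ be a projection of $\widehat A-A$ onto this cube in the seminorm $\sqrt{\mathcal L}$. The projection does not increase the loss, and it bounds the loss by $O(1/T)$. The event $w^\Delta\notin\mathcal W_T$ therefore contributes $o(1/T)$, so

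$$\mathcal R_T(r)\ge T\,\mathbb E\mathcal L(\widehat\Delta-\Delta)-o(1).$$

Let $\varsigma_D$ be the score of the joint density of $\Delta$ and the data in direction $D$. Integration by parts in $\Delta$, as in the van Trees inequality [21], gives $\mathbb E[\operatorname{tr}(Z^\top(\widehat\Delta-\Delta))\varsigma_D]=\operatorname{tr}(Z^\top D)$. Hence

$$T\,\mathbb E\operatorname{tr}\big(Z^\top(\widehat\Delta-\Delta)\big)^2\ge2\operatorname{tr}(Z^\top D)-\tfrac1T\mathbb E\varsigma_D^2.$$

Let $\bar\Phi\in\mathcal P$ be the prior mean of $\Phi^\Delta$. By Lemma 12,

$$\tfrac1T\mathbb E\varsigma_D^2\le\gamma\mathcal I_{\bar\Phi,\Psi}(D)+\kappa\|D\|_{\rm F}^2,\qquad\kappa=\pi^2n^2/r^2+o(1).$$

Controllability gives $\mathcal I_{\bar uI/m,\Psi}(D)\ge c_0\|D\|_{\rm F}^2$ for some $c_0>0$. The last bound is therefore at most $(\gamma+\kappa/c_0)\mathcal I_{\Phi',\Psi}(D)$, where $\Phi'\in\mathcal P$ is a convex combination of $\bar\Phi$ and $\bar uI/m$. Summing over $Z_k$ and optimizing over $D_k$ yields

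$$\mathcal R_T(r)\ge\frac{\inf_{\Phi\in\mathcal P}F(\Phi,\Psi)}{\gamma+\kappa/c_0}-o(1).$$

Let $T\to\infty$, then $r\to\infty$ and $\gamma\downarrow1$, and take the supremum over $\Psi$. ∎

## Appendix E: Proof of Proposition 10

Write $Y=\tilde O(T^a)$ if $\|Y\|\le T^a\log^cT$ with probability $1-O(T^{-2})$, for a constant $c$ and uniformly in $b,j$. We use the following Gaussian martingale bound. If the vectors $c_b$ are known before block $b$, then

$$\mathbb P\Big(\big|\sum_b\operatorname{Re}c_b^*\xi_{bj}\big|>t,\ \sum_b\|c_b\|^2\le q\Big)\le2e^{-t^2/q}. \tag{16}$$

The eigenvalues of $\Phi_{bj}$ and $\Phi^\circ_{bj}$ lie in $[\bar u/(5mK),K\bar u]$. Hence the inputs and the instruments $\zeta_{bj}=\Phi_{bj}^{-1}u_{bj}$ are $\tilde O(1)$. Powers of matrices near $A$ decay geometrically and uniformly. It follows that $\sum_t\|x_t\|^2=\tilde O(T)$, and that the maps $G_j(\cdot)$ are uniformly Lipschitz near $A$.

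*Step 1: initial phase.* Split the state into its responses to $w$ and to $u$. The first is deterministic with energy $O(T)$. Its contribution to $\sum_tx_{t+k+1}u_t^\top$ is Gaussian and of size $\tilde O(T^{1/2})$.

The second contributes Gaussian quadratic forms of bounded operator norm, with mean $(t_0-n)\frac{\bar u}mA_T^kB$. Their deviations are $\tilde O(T^{1/2})$ by the Hanson–Wright inequality. Thus $P_k=A_T^kB+\tilde O(T^{-0.4})$. Controllability gives

$$D:=A_T-\bar A=\tilde O(T^{-0.4}),\qquad H_j=G_j(A_T)+\tilde O(T^{-0.4}).$$

These bounds define the event in the proposition. On it, $\max_j\|H_j-G(\omega_j)\|=o(1)$, because Fejér means of $G$ converge uniformly.

*Step 2: clipping.* Bold letters denote whole blocks. We have $\mathbf y_b=\operatorname{clip}(\mathbf w_b+D\mathbf x_b)$, and $\operatorname{clip}$ is 1-Lipschitz. So $\sum_b\|\mathbf y_b-\mathbf w_b^\circ\|^2=\tilde O(T^{0.2})$, and Cauchy–Schwarz gives

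$$\sum_{b,j}\|y_{bj}y_{bj}^*-w^\circ_{bj}(w^\circ_{bj})^*\|=\tilde O(T^{0.6}). \tag{17}$$

The remainder $\mathbf r_b=\mathbf y_b-\mathbf w^\circ_b-D\mathbf x_b$ has norm at most $2\|D\mathbf x_b\|$. It vanishes unless $\mathbf w_b$ or $\mathbf w_b+D\mathbf x_b$ has energy above $T^{0.8}$, which happens in $\tilde O(T^{0.2})$ blocks. Cauchy–Schwarz then gives

$$\sum_b\|\mathbf r_b\|=\tilde O(T^{0.2}). \tag{18}$$

*Step 3: the weights.* Since $0\le p^\circ_{bj}\le K$, update (6) implies

$$|p_{b+1,j}-p^\circ_{b+1,j}|\le|p_{bj}-p^\circ_{bj}|+2\eta\sum_{k}\big|\|y_{bk}\|^2-\|w^\circ_{bk}\|^2\big|.$$

By (17), $p_{bj}-p^\circ_{bj}=\tilde O(T^{-0.3})$. The same bound follows for $\Phi_{bj}^{-1/2}-(\Phi^\circ_{bj})^{-1/2}$ and, using (17) again, for $\mathcal C_j-\mathcal C^\circ_j$. If the design does not depend on $b$, then $\Phi_{bj}=\Phi^\circ_{bj}$ and only (17) is needed.

Equip $(\mathbb C^{n\times m})^K$ with the real inner product $(L,L')=\operatorname{Re}\langle\operatorname{tr}L^*L'\rangle_K$. Let $\mathcal H$ map a real matrix $D'$ to $(D'H_j)_j$, so that $\mathcal H^*L=\operatorname{Re}\langle LH^*\rangle_K$. The minimizer in the last step of the algorithm is $\Lambda S$, where

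$$\Lambda=(\mathcal H^*\mathcal C^{-1}\mathcal H)^{-1}\mathcal H^*\mathcal C^{-1}.$$

Define $\Lambda^\circ$ from $\mathcal C^\circ$ in the same way. The singular values of $\mathcal H$ are bounded above and away from zero. The eigenvalues of $\mathcal C$ and $\mathcal C^\circ$ lie between $1/(K^2\bar u)$ and $\tilde O(1)$. Hence $\Lambda=\tilde O(1)$ and $\Lambda-\Lambda^\circ=\tilde O(T^{-0.3})$.

*Step 4: the moments.* Write

$$S_j=\frac1M\sum_bw^\circ_{bj}\zeta_{bj}^*+D\,\frac1M\sum_bx_{bj}\zeta_{bj}^*+\frac1M\sum_br_{bj}\zeta_{bj}^*.$$

The last term is $\tilde O(T^{-0.8})$ by (18). By (16) and Step 3, the first term equals $\nu_j+\tilde O(T^{-0.8})$, where

$$\nu_j=\frac1M\sum_bw^\circ_{bj}\xi_{bj}^*(\Phi^\circ_{bj})^{-1/2}=\tilde O(T^{-1/2}).$$

For the middle term, write $x_{bj}=\chi_{bj}+x'_{bj}$, where $\chi$ is the response from rest to the inputs of block $b$. The part $x'_{bj}$ is determined before that block, because $w$ is deterministic. Its total energy is $\tilde O(T)$. So $\frac1M\sum_bx'_{bj}\zeta_{bj}^*=\tilde O(T^{-1/2})$ by (16).

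By (4) and circularity, the conditional mean of $u_{t_b+k}\zeta_{bj}^*$ is $N^{-1/2}e^{\mathrm i\omega_jk}I$. The conditional mean of $\chi_{bj}\zeta_{bj}^*$ is therefore

$$\frac1N\sum_{0\le k<l<N}A_T^{l-k-1}Be^{-\mathrm i\omega_j(l-k)}=G_j(A_T).$$

The centered terms are martingale differences, conditionally subexponential with a polylogarithmic parameter. Bernstein's inequality bounds their average by $\tilde O(T^{-1/2})$.

Together with Step 1, this gives $S=\mathcal HD+\nu+\tilde O(T^{-0.8})$. Since $\Lambda\mathcal H$ is the identity,

$$\bar A+\Lambda S-A_T=\Lambda^\circ\nu+\tilde O(T^{-0.8}).$$

In particular, the final truncation is inactive on this event.

*Step 5: the covariance.* Set $X=\sqrt{MN}\,\Lambda^\circ\nu$. Given the initial phase, this matrix is centered Gaussian. Since $N=2K$,

$$MN\,\mathbb E_0(L,\nu)^2=\frac1{MK}\sum_{b,j}\|(\Phi^\circ_{bj})^{-1/2}L_j^*w^\circ_{bj}\|^2\le(L,\mathcal C^\circ L).$$

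The covariance of $X$ is thus at most $(\mathcal H^*(\mathcal C^\circ)^{-1}\mathcal H)^{-1}$. The quadratic form of this operator at $Z$ is

$$\min_{\mathcal H^*L=Z}(L,\mathcal C^\circ L)=\max_{D'}\Big(2\operatorname{tr}(Z^\top D')-\big(\mathcal HD',(\mathcal C^\circ)^{-1}\mathcal HD'\big)\Big). \tag{19}$$

This proves (9). ∎

## Appendix F: Proof of Lemma 11

The hypotheses imply $\mathbb EXX^\top\preceq\sigma^2I$ and $\mathbb EX^\top X\preceq\sigma^2I$. Under these conditions, [22, Theorem 4.1.1] gives $\mathbb E\|X\|\le\sigma\sqrt{2\log(2n)}$. For the second bound, we estimate the alignment parameter of [23] and use it to control moments, following the ideas of [23], [24].

Replace $X$ by its symmetric dilation, of size $2n$. The hypotheses persist with the same $s$ and with $\sqrt2\sigma$, by using the rank-one family once in each off-diagonal block. We rename $\sqrt2\sigma$ as $\sigma$ and normalize $\|b_i\|=1$.

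*Step 1: crossings.* Let $\mathbf V$ have the vectorized matrices $a_ib_i^\top$ as columns. By domination, the covariance of $X$ equals $\mathbf V\Pi\mathbf V^\top$ for some $0\preceq\Pi\preceq I$. Let $Y_i$ be the columns of $\mathbf V\Pi$, viewed as matrices. Since $\Pi^2\preceq\Pi$,

$$\mathbb E[X\otimes X]=\sum_ia_ib_i^\top\otimes Y_i,\qquad\sum_i|\operatorname{tr}(Z^\top Y_i)|^2\le\mathbb E|\operatorname{tr}(Z^\top X)|^2$$

for all complex $Z$. In particular, for complex vectors $c,y$, we have $\sum_i|c^*Y_iy|^2\le4s^2\|c\|^2\|y\|^2$ and $\sum_i\|Y_iy\|^2\le\sigma^2\|y\|^2$.

For an independent copy $X'$, define the deterministic trilinear map $\mathcal X(P_1,P_2,P_3)=\mathbb E[XP_1X'P_2XP_3X']$. For contractions $P_1,P_2,P_3$ and unit vectors $c,y$, Cauchy–Schwarz gives

$$|c^*\mathcal X(P_1,P_2,P_3)y|=\Big|\sum_{i,j}(c^*a_i)(b_i^\top P_1a_j)\cdot b_j^\top P_2Y_iP_3Y_jy\Big|\le\sigma^2\cdot2s\sigma=:\alpha^4.$$

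Let $\|\cdot\|_q$ denote the Schatten norms for the normalized trace. The form $\operatorname{tr}(\mathcal X(P_1,P_2,P_3)P_4)$ is invariant under cyclic shifts of its four arguments. The bound above therefore holds with the trace norm in any one position and the spectral norm in the others. Multilinear Riesz–Thorin interpolation yields

$$\|\mathcal X(P_1,P_2,P_3)\|_q\le\alpha^4\prod_{i=1}^3\|P_i\|_{q_i}\qquad\text{when }\frac1q=\sum_i\frac1{q_i}\le1. \tag{20}$$

Likewise, $\mathcal S(P)=\mathbb E[XPX]$ satisfies $\|\mathcal S(P)\|_q\le\sigma^2\|P\|_q$ for all $q\ge1$.

*Step 2: moments.* Let $p=\lceil\log(2n)\rceil$. Assume $X\ne0$, and rescale so that $\mathbb E\|X\|_{2p}^{2p}=1$. Put $m_k=\|\mathbb EX^k\|_{2p/k}$ for $0\le k\le2p$. Then $m_0=m_{2p}=1$ and $m_1=0$.

Gaussian integration by parts gives $\mathbb EX^k=\sum_{i+j=k-2}\mathbb E[\mathcal S(X^i)X^j]$. With $X_t=tX+\sqrt{1-t^2}X'$, the Gaussian covariance identity gives

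$$\mathbb E[\mathcal S(X^i)X^j]-\mathcal S(\mathbb EX^i)\,\mathbb EX^j=\sum_{\substack{i_1+i_2=i-1\\j_1+j_2=j-1}}\int_0^1\mathbb E\big[\mathcal X(X^{i_1},X^{i_2},X_t^{j_1})X_t^{j_2}\big]\,dt.$$

By (20) and Hölder's inequality, each of these $ij$ terms has $(2p/k)$-norm at most $\alpha^4$. Hence, for $k\ge2$,

$$m_k\le\sigma^2\sum_{i+j=k-2}m_im_j+\binom{k-1}3\alpha^4.$$

The partial sums $\Sigma_k=m_0+\dots+m_k$ thus satisfy $\Sigma_k\le1+\sigma^2\Sigma_{k-2}^2+p^4\alpha^4$. If $\sigma\le1/4$ and $p\alpha\le1/2$, induction gives $\Sigma_{2p}<2$. This contradicts $m_0=m_{2p}=1$.

Undoing the scaling, we obtain $(\mathbb E\|X\|_{2p}^{2p})^{1/2p}\le4\sigma+2p\alpha$. Finally, $p\alpha\le\sigma+p^4s$ by Young's inequality, and $\|X\|\le\sqrt e\,\|X\|_{2p}$. ∎

## Appendix G: Proof of Theorem 7

We work on the initial-phase event of Proposition 10.

*Design values.* Average any feasible spectrum over the intervals of length $\pi/K$ centered at the $\omega_j$. This gives a feasible design on the grid. Since $\max_j\|H_j-G(\omega_j)\|=o(1)$ and $G$ is uniformly continuous, $\bar J_2\ge J_2-o(1)$. Concavity of the square root similarly gives $\bar J_1\ge J_1-o(1)$.

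*Variance in one direction.* The convex compact set $\{\operatorname{Re}\langle HV^{1/2}l\rangle_K:\max_j\|l_j\|\le1\}$ has support function $v\mapsto\langle\|V^{1/2}H^*v\|\rangle_K$. It therefore contains the ball of radius $\bar J_1^{1/2}$.

For unit $a,v$, choose $l_j$ with $\|l_j\|^2\le1/\bar J_1$ and $\operatorname{Re}\langle HV^{1/2}l\rangle_K=v$. Then $L_j=al_j^*V_j^{1/2}$ is feasible in (9) for $Z=av^\top$. Since $\Phi^\circ_{bj}\succeq V_j/5$, inequality (8) yields

$$\mathbb E_0(a^\top Xv)^2\le(5+o(1))/J_1=:s^2. \tag{21}$$

*Tracking.* Put $f_{bj}=\eta\|w^\circ_{bj}\|^2/(1+p^\circ_{bj})$ and $g_b=\eta\langle\|w^\circ_b\|^2\rangle_K$. Both lie in $[0,T^{-0.1}]$. By (6) and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\log\frac{1+p^\circ_{b+1,j}}{1+p^\circ_{bj}}\ge\log(1+f_{bj}-g_b)\ge(1-T^{-0.1})f_{bj}-(1+T^{-0.1})g_b.$$

Sum over $b$. The left side totals at most $\log(1+K)=o(\eta M)$, and (8) gives $\sum_bg_b\le\eta M(n+o(1))$. Hence

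$$\max_j\frac1M\sum_b\frac{\operatorname{tr}\Psi_{bj}}{1+p^\circ_{bj}}\le n+o(1). \tag{22}$$

*Rows and columns.* For any real $Z$, the choice $L_j=Z\bar\Xi^{-1}H_jU_j$ is feasible in (9). Put

$$E_j=\bar\Xi^{-1}H_jU_jH_j^*\bar\Xi^{-1},\qquad q_{bj}=1+p^\circ_{bj}+\ell_j.$$

Since $\Phi^\circ_{bj}\succeq q_{bj}U_j/5$ and $E_j\preceq2\operatorname{Re}E_j$,

$$\mathbb E_0\operatorname{tr}(Z^\top X)^2\le\frac{10}{MK}\sum_{b,j}\frac{\operatorname{tr}\big((\operatorname{Re}\Psi_{bj})Z(\operatorname{Re}E_j)Z^\top\big)}{q_{bj}}.$$

Diagonalizing the real positive semidefinite factors puts this bound in the form required by Lemma 11. The two variance matrices are

$$\frac{10}{MK}\sum_{b,j}\frac{\operatorname{tr}E_j}{q_{bj}}\operatorname{Re}\Psi_{bj}\qquad\text{and}\qquad\frac{10}{MK}\sum_{b,j}\frac{\operatorname{tr}\Psi_{bj}}{q_{bj}}\operatorname{Re}E_j.$$

For the first, use $\operatorname{tr}E_j\le n\ell_j/\bar J_2$ and (8). For the second, use (22) and $\operatorname{Re}\langle E\rangle_K=\bar\Xi^{-1}$. Both are at most $\sigma^2I$ with $\sigma^2=(10+o(1))n/J_2$.

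*Conclusion.* By Gaussian concentration, with conditional probability at least $1-\delta/2$,

$$\|X\|\le\mathbb E_0\|X\|+s\sqrt{2\log(2/\delta)}.$$

Apply Lemma 11 and Proposition 10. For large $T$, with probability at least $1-\delta$, the quantity $T\|\widehat A-A_T\|^2$ is at most a universal constant times the bracket in Theorem 7. The sequences $A_T\to A$ and $w^{(T)}$ were arbitrary, which gives the uniformity required by Definition 2.

If $V_j=0$, the same argument applies with $s=\sigma$ in place of (21). ∎

## Appendix H: Proofs of Theorem 8 and Corollary 9

*Theorem 8:* Here $\mathcal C^\circ_j(L)=\bar\Psi_jL\Phi_j^{-1}$, where $\bar\Psi_j=\frac1M\sum_b\Psi_{bj}$. By (19), $\mathbb E_0\mathcal L(X)\le F_K(\Phi,\bar\Psi)$. By (8), monotonicity and homogeneity, this is at most $T/(MN)$ times the value of (7). The exceptional events of Proposition 10 contribute $O(T^{-2}\log^2T)$ to the expected loss, since $\|\widehat A\|\le\log T$. It remains to bound the value of (7) by $R(\mathcal L)+o(1)$.

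By the minimax theorem, we may choose $(\Phi_j)$ after seeing $(\Psi_j)$. Fix $\theta\in(0,1)$ and put $\Psi_j'=\Psi_j+\theta I$. Extend these matrices to the nodes $-\omega_j$ by conjugation. Let $\psi_j$ be the piecewise linear hat functions of the $2K$ equally spaced nodes, and define

$$\Psi=\Big(\sum_j\psi_j(\Psi_j')^{-1}\Big)^{-1}\preceq\sum_j\psi_j\Psi_j'.$$

Then $\Psi/(1+\theta)\in\mathcal Q$, so some $\Phi\in\mathcal P$ satisfies $F(\Phi,\Psi)\le(1+\theta)R(\mathcal L)+\theta$. Set

$$\Phi_j=(1-\theta)\,2K\langle\psi_j\Phi\rangle+\theta\tfrac{\bar u}mI.$$

This design is feasible in (7) for large $K$. The information of $(\Phi_j,\Psi'_j)$ on the grid, in direction $D$, is at least

$$(1-\theta)\mathcal I_{\Phi,\Psi}(D)-o(1)\|D\|_{\rm F}^2+\frac{\theta\bar u}m\cdot\frac{\langle\|DH\|_{\rm F}\rangle_K^2}{(1+\theta)n}.$$

The error term is uniform in $(\Psi_j)$, because $(\Psi_j')^{-1}\preceq I/\theta$. The last term follows from Cauchy–Schwarz and $\langle\operatorname{tr}\Psi'\rangle_K\le(1+\theta)n$. By controllability, it exceeds the error term for large $T$.

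Since $\Psi_j+\frac1KI\preceq\Psi'_j$, the value of (7) is eventually at most $((1+\theta)R(\mathcal L)+\theta)/(1-\theta)$. Let $\theta\downarrow0$. ∎

*Corollary 9, lower bounds:* For an open-loop algorithm, $\Phi^\Delta$ depends on neither $\Delta$ nor the disturbance. Choose $i$ from Lemma 13 for this spectrum, and pass to a subsequence on which $i$ is fixed. Then (15) holds with $W=v_iv_i^\top$, $\phi=\phi_i$ and $J=200J_1$. This gives the dimension term, and Theorem 4 gives the confidence term.

Centered inputs at distinct times are uncorrelated. For $m=1$, the spectrum $\Phi^\Delta$ is thus a constant no larger than $\bar u$. Let $v$ attain $J_0$, and put $\phi=\frac12+|G^*v|/(2\langle|G^*v|\rangle)$. Then (15) holds with $W=vv^\top$ and $J=2J_0$. The argument leading to (14), with $\Psi=\phi I$ and $\Delta=3\varepsilon e_1v^\top$, gives the confidence term.

*Corollary 9, upper bounds:* For the open-loop case, use $\Phi_j=\frac12(V_j+\frac{\bar u}mI)$, with $V_j$ computed from $G_j(A)$. For the centered case, use $\Phi_j=V_j=\bar u$, which by (4) gives independent centered Gaussian inputs.

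The proof of (21) gives $s^2=O(1/J_1)$ and $s^2=O(1/J_0)$, respectively. A union bound over a pair of $1/4$-nets of the sphere, each with at most $9^n$ points, gives $\|X\|^2\le Cs^2(n+\log(1/\delta))$ with probability at least $1-\delta/2$. Proposition 10 completes the proof. ∎
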